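# Binary Classification from Multiple Unlabeled Datasets with Inaccurate Class Priors: A Sharp Estimation Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from $m$ unlabeled (U) sets whose class priors differ. Lu et al. (2021) did this by predicting the set each sample came from. Their estimation error bound grows with $m$, controls only a surrogate risk, and needs all $m$ priors exactly. We replace the exact priors by nominal ones that merely have some correlation $r>0$ with the truth, and we learn from the U data how to weight the sets. This gives an estimation error bound for general bounded losses and models of bounded Rademacher complexity, even if every set has only three samples. For the balanced error, VC dimension $d$ and fixed confidence, the bound has order

$$\sqrt{\frac{d+r^{-2}+\min\{d/r^2,\sqrt{md}\}}{n\sigma^2}},$$

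where $n$ is the total sample size and $\sigma^2$ is the variance of the true priors. A lower bound for sets of equal size matches it up to a universal constant. Thus the number of sets costs nothing when the priors are accurate, and inaccurate priors cost nothing when $m\le d$ and $r\ge d^{-1/2}$.

## 1. Introduction

Individual labels are often expensive or confidential, whereas U data from several regions or years are easy to gather. *U$^m$ classification* asks for a binary classifier trained on $m$ such sets, which share their class-conditional distributions and differ in their class priors.

Lu et al. (2021) solved this problem by *surrogate set classification* (U$^m$-SSC). They predict the index of the U set through a fixed transition layer computed from the priors. Their Theorem 4 shows that a sufficiently flexible model then identifies the class posterior. Their Theorem 6 states that, with probability at least $1-\delta$,

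$$R_{\rm surr}(\hat f_{\rm surr})-\inf_{f\in\mathcal F}R_{\rm surr}(f)\le\frac{8\sqrt2\,m\mathcal L_\ell}{\alpha^2}\mathfrak R_n(\mathcal F)+2M_\ell\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{1}$$

Here $\mathfrak R_n$ is the Rademacher complexity, the loss is $\mathcal L_\ell$-Lipschitz and bounded by $M_\ell$, and $\alpha<1$ depends on the priors.

Both theorems require every prior to be exact. Lu et al. perturb the priors in an experiment but give no guarantee for that case. Estimating the priors one at a time is no remedy when the sets are small. We therefore ask *how accurate the priors must be, and what the true cost of $m$ is*.

Our method keeps the idea of telling the U sets apart, but does so without the priors. It first finds the function in the model whose mean varies most across the sets, and then uses these means as set weights. The nominal priors are indispensable only for deciding one sign. The contributions are the following.

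- **Upper bound.** Theorem 5 bounds the estimation error under inaccurate priors. For the balanced error it needs no true prior value. For general losses it needs two numbers instead of $m$, and none under an anchor condition (Theorem 7). For the surrogate risk with exact priors, it replaces $m/\alpha^2$ in (1) by $1/\alpha$, in terms of a weighted Rademacher complexity (Corollary 6).
- **Lower bound.** For the balanced error, Theorem 8 and Corollary 9 show that the joint dependence on $m,n,d,\sigma,r$ and $\delta$ is optimal, with no logarithmic gap.

## 2. Problem Setup and Related Work

Below, $C$ and $c$ are positive universal constants whose values may change. We write $Pg=\int g\,dP$. Suprema over function classes are assumed measurable, and the optima used by the algorithm are assumed attained.

### 2.1 Learning from U Sets with Inaccurate Priors

Let $P_+$ and $P_-$ be the class-conditional distributions. We observe $m$ independent U sets. Set $j$ consists of $n_j\ge3$ i.i.d. samples $x^j_i$ from

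$$P_j=\pi_jP_++(1-\pi_j)P_-.$$

Put $n=\sum_jn_j$ and $\rho_j=n_j/n$, and define

$$\theta=\sum_j\rho_j\pi_j,\qquad \sigma^2=\sum_j\rho_j(\pi_j-\theta)^2>0,\qquad N=n\sigma^2.$$

The learner receives *nominal priors* $\pi'_1,\dots,\pi'_m$, which are real numbers that are not all equal. Define $\theta'$ and $N'$ from them in the same way. The vectors

$$u=\Big(\sqrt{n_j/N}\,(\pi_j-\theta)\Big)_j,\qquad h=\Big(\sqrt{n_j/N'}\,(\pi'_j-\theta')\Big)_j$$

have unit length, and $r=\langle h,u\rangle$ is the $\rho$-weighted correlation between the nominal and true priors. **Our only assumption on the nominal priors is $r>0$.** Exact priors give $r=1$.

### 2.2 Risks and Model Complexity

Let $\mathcal F$ be a class of functions $f:\mathcal X\to[0,1]$. We consider risks of the form

$$R(f)=P_+\ell_+(f)+P_-\ell_-(f)$$

with known bounded functions $\ell_\pm$. The classification risk with test prior $\pi_{\mathcal D}\in(0,1)$ and loss $\ell_{\rm b}$ has $\ell_+=\pi_{\mathcal D}\ell_{\rm b}(\cdot,+1)$ and $\ell_-=(1-\pi_{\mathcal D})\ell_{\rm b}(\cdot,-1)$.

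With $\bar P=\sum_j\rho_jP_j$ and $D=P_+-P_-$, we have $P_+=\bar P+(1-\theta)D$ and $P_-=\bar P-\theta D$. Hence

$$R(f)=\bar P\,a(f)+D\,b(f),\qquad a=\ell_++\ell_-,\quad b=(1-\theta)\ell_+-\theta\ell_-.\tag{2}$$

We call the risk *symmetric* if $a$ is constant. In that case we take $b=\ell_+$, which leaves (2) valid because $D$ annihilates constants. The main example is the balanced error $\frac12P_+(f\le\frac12)+\frac12P_-(f>\frac12)$.

Let $k_j=\lfloor n_j/3\rfloor$. We measure the complexity of a function class $\mathcal G$ by

$$\mathfrak W(\mathcal G)=\sup_{\|v\|_2\le1}\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^m\frac{v_j}{\sqrt{k_j}}\sum_{i=1}^{k_j}\varepsilon_{ji}\,g(x_i^j),$$

where the $\varepsilon_{ji}$ are independent uniform signs. The choice $v_j\propto\sqrt{k_j}$ weights all samples equally, so $\mathfrak W/\sqrt n$ plays the role of $\mathfrak R_n$. The supremum over $v$ can make it larger, but the standard bounds still apply:

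- Indicators of a class of VC dimension $d$ have $\mathfrak W^2\le Cd$. This follows from Dudley's integral and the packing bound of Haussler (1995), applied to a weighted empirical measure.
- For kernel balls and norm-bounded two-layer networks, $\mathfrak W$ is bounded independently of $m$ and $n$. This follows from condition (SR) of Scott and Zhang (2020).
- By contraction, $\mathfrak W(\varphi\circ\mathcal F)\le{\rm Lip}(\varphi)\,\mathfrak W(\mathcal F)$.

Fix $M_a\ge\sup|a|$ and $M_b\ge\sup|b|$. Put $g_f=b(f)/M_b$ and $\mathcal G=\{g_f:f\in\mathcal F\}$. Let $d$ be a known upper bound on both $\mathfrak W(\mathcal G)^2$ and $\mathfrak W(a\circ\mathcal F/M_a)^2$. Finally, for $\delta\in(0,1)$, set

$$L=\ln(13/\delta),\qquad \bar d=d+L,\qquad \Delta=\sup_{g\in\mathcal G}|Dg|.$$

The *separation* $\Delta$ measures how well the model distinguishes the two classes. The learner does not know it.

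### 2.3 Related Work

**Methods with given priors.** Lu et al. (2019) rewrote the classification risk using two U sets. Scott and Zhang (2020) combined pairs of sets. For equal set sizes and optimal pairing, their bound on the balanced risk has order $\sqrt{\bar d/N}$, which is the best earlier rate that we know. Tang et al. (2022) and Zhang et al. (2022) treat several classes. These results need the true priors or the realized label proportions.

**Methods without given priors.** With two sets, a symmetric risk can be minimized knowing only which prior is larger (Menon et al., 2015; Charoenphakdee et al., 2019). For $m$ sets, the same argument with the fixed weights $h$ gives the rate $\sqrt{\bar d/(r^2N)}$; see Lemma 1. Wu et al. (2023) start from one correctly ordered pair of sets and recover the priors by mixture proportion estimation. Bonnet-Guerrini et al. (2026) and Kanamori et al. (2026) use simplex geometry and marginal independence, respectively. We know of no earlier minimax rate in terms of both the number of sets and the accuracy of the priors.

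**Sources of our techniques.** Correlations within a group are a standard tool for learning mixtures (Rabani et al., 2014; Vandermeulen and Scott, 2019). Using a little supervision only to fix a sign goes back to Castelli and Cover (1995). Our rate has parametric analogues in singular vector estimation (Cai and Zhang, 2018) and semi-supervised Gaussian mixtures (Ţifrea et al., 2023). Lemma 2 is a Chevet-type inequality, proved by truncated generic chaining as in Dirksen (2015) and Mendelson (2016).

**Table 1.** Orders of the estimation error bounds at fixed confidence.

| Method | Priors | Risk | Bound |
|---|---|---|---|
| Lu et al. (2021) | exact | surrogate | $m\mathcal L_\ell\alpha^{-2}\mathfrak R_n(\mathcal F)+M_\ell/\sqrt n$ |
| Scott and Zhang (2020), equal sizes | exact | balanced | $\sqrt{d/N}$ |
| Fixed nominal weights | correlation $r$ | symmetric | $\sqrt{d/(r^2N)}$ |
| Theorem 5 | correlation $r$ | symmetric; any risk given $\theta,\sigma,r$ | $\sqrt{(d+r^{-2}+\min\{d/r^2,\sqrt{md}\})/N}$ |

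## 3. U$^m$ Classification via Learned Set Weights

This section develops the method and its guarantees. The proofs are in Appendix A.

### 3.1 A Surrogate Task without Class Priors

From set $j$, take three disjoint parts of size $k_j$, with empirical measures $\hat P^1_j,\hat P^2_j,\hat P^3_j$. For $t=1,2,3$, let $\hat P^t=\sum_j\rho_j\hat P^t_j$ and define vectors in $\mathbb R^m$ by

$$Y^t(g)=\Big(\sqrt{n_j}\,(\hat P^t_j-\hat P^t)g\Big)_j,\qquad Z^t(g)=\Big(\sqrt{n_j}\,(\hat P^t_j-P_j)g\Big)_j.$$

Let $\Pi$ project onto the orthogonal complement of $(\sqrt{\rho_j})_j$, a subspace that contains $u$ and $h$. Since $P_j-\bar P=(\pi_j-\theta)D$,

$$Y^t(g)=\lambda(g)\,u+\Pi Z^t(g),\qquad \lambda(g)=\sqrt N\,Dg.\tag{3}$$

Write $\Lambda=\sqrt N\Delta$ and $\|v\|_{(t)}=\sup_{g\in\mathcal G}|\langle v,Z^t(g)\rangle|$.

**Lemma 1.** *For fixed $v\in\mathbb R^m$ and $x>0$, with probability at least $1-2e^{-x}$,*

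$$\|v\|_{(t)}\le\big(2\sqrt{5d}+\sqrt{10x}\big)\|v\|_2.$$

*At $x=L$ the right side is at most $6\sqrt{\bar d}\,\|v\|_2$.*

Thus $\langle h,Y^t(g)\rangle$ estimates $r\lambda(g)$ to within $6\sqrt{\bar d}$, so fixed nominal weights retain only a fraction $r$ of the signal. To recover the rest, consider

$$K(g,g')=\langle Y^1(g),Y^2(g')\rangle.$$

By (3), $\mathbb EK(g,g)=n\sum_j\rho_j(P_jg-\bar Pg)^2$. Maximizing $K(g,g)$ therefore looks for the function that best tells the U sets apart, and it uses no priors.

### 3.2 Bridge to the Class-conditional Distributions

Each noise vector $Z^t(g)$ can have length of order $\sqrt m$. The Cauchy–Schwarz inequality then bounds the noise in $K$ only by order $m$, which swamps the signal when the sets are small. The next two results reduce this to order $\sqrt{m\bar d}+\bar d$.

For a bounded nonempty $V\subset\mathbb R^m$, let ${\rm rad}(V)=\sup_{v\in V}\|v\|_2$. Let ${\rm gw}(V)=\mathbb E\sup_{v\in V}\langle\nu,v\rangle$, where $\nu$ is a standard Gaussian vector.

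**Lemma 2.** *For fixed $V$, with probability at least $1-e^{-L}$,*

$$\sup_{v\in V}\|v\|_{(t)}\le C\big(\sqrt{\bar d}\,{\rm rad}(V)+{\rm gw}(V)\big).$$

**Theorem 3.** *There is a universal constant $c_1$ such that, with probability at least $1-7e^{-L}$,*

$$\sup_{g,g'\in\mathcal G}|K(g,g')-\lambda(g)\lambda(g')|\le c_1\sqrt{\bar d\,(\Lambda^2+m+\bar d)}.$$

So $K$ determines $\lambda$ approximately, up to one global sign.

### 3.3 Algorithm

A switch $\beta\in\{0,1\}$ decides whether the nominal priors enter the weights or only the sign. Let $\tau=C_0\sqrt{\bar d}$, where $C_0$ is the universal constant of Lemma 4.

> **Algorithm 1**
>
> 1. **Separate the sets.** Choose $g_0\in\arg\max_{g\in\mathcal G}K(g,g)$. Put $\hat\Lambda=\sqrt{\max\{K(g_0,g_0),0\}}$ and $S=\sqrt{\hat\Lambda^2+m+\bar d}$.
> 2. **Orient.** Let $\varsigma\in\{\pm1\}$ be the sign of $\langle h,Y^3(g_0)\rangle$.
> 3. **Reweight.** Put $w=\beta h+\varsigma Y^1(g_0)/S$ and $\phi(g)=\langle w,Y^2(g)\rangle$.
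> 4. **Minimize.** For a symmetric risk, return $\hat f\in\arg\min_{f\in\mathcal F}\phi(g_f)$. Otherwise put $\kappa=\beta r+\hat\Lambda/S$. Let $\hat D=\phi/(\kappa\sqrt N)$ if $\kappa>0$ and $\sup_{\mathcal G}|\phi|>2\tau$, and let $\hat D=0$ if not. Return
> $$\hat f\in\arg\min_{f\in\mathcal F}\ \hat P^2a(f)+M_b\hat Dg_f.$$

For a symmetric risk, the algorithm uses none of $\theta,\sigma,r$, and we take $\beta=1$. For other risks it uses $\theta$ and $\sigma$, and also $r$ if $\beta=1$.

Some extra information is unavoidable for general risks. If all $\pi_j\in(0,1)$, we can replace $P_\pm$ by slight mixtures of the two and adjust the priors affinely. This changes $R$, but changes neither $r$ nor the law of the data.

The key property of the learned weights is that $\phi$ is uniformly close to a multiple of $\lambda$. Define the *effective sample size*

$$N_{\rm eff}=N\min\Big\{1,\ \beta r^2+\frac{N\Delta^2}{m}\Big\}$$

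and the *orientation condition*

$$r^2N\Delta^2>20L,\tag{4}$$

which involves neither $d$ nor $m$.

**Lemma 4.** *There are universal constants $C_0\ge6$ and $C_1\ge1$ such that, with probability at least $1-11e^{-L}$, the following hold with $\kappa=\beta r+\hat\Lambda/S$:*

1. $\sup_{\mathcal G}|\phi|\le\kappa\Lambda+\tau$;
2. *under (4),* $\sup_{\mathcal G}|\phi-\kappa\lambda|\le\tau$;
3. $\sqrt{N_{\rm eff}}\,\Delta\le C_1(\kappa\Lambda+\tau)$.

Lemmas 1, 2 and 4 and Theorem 3 hold for any class $\mathcal G$ of $[-1,1]$-valued functions with $\mathfrak W(\mathcal G)^2\le d$.

### 3.4 Theoretical Analysis

**Theorem 5 (Estimation error bound).** *Let $\mathcal E=\min\{\Delta,\sqrt{\bar d/N_{\rm eff}}\}$ if (4) holds, and $\mathcal E=\Delta$ otherwise. With probability at least $1-\delta$,*

$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le 12M_a\sqrt{\bar d/n}+CM_b\,\mathcal E.$$

*For a symmetric risk the first term can be omitted. Whatever the value of $\Delta$, the choice $\beta=1$ gives*

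$$\mathcal E^2\le\frac{\bar d+20L/r^2+\min\{\bar d/r^2,\sqrt{m\bar d}\}}{N}.\tag{5}$$

*For $\beta=0$, (5) holds with the minimum replaced by $\sqrt{m\bar d}$.*

The model may be misspecified. If it contains the class posterior $\eta$ and $\ell_{\rm b}$ is the squared loss, the estimation error equals $\mathbb E_x(\hat f(x)-\eta(x))^2$ under the test distribution. We then obtain classifier-consistency from $\theta$, $\sigma$ and the nominal priors alone, provided that $r^2N\to\infty$ and $N/(\bar d+\sqrt{m\bar d})\to\infty$.

To compare with (1), recall that $R_{\rm surr}(f)=\sum_j\rho_jP_j\,\ell(\boldsymbol T(f),j)$, where

$$T_j(t)=\rho_j\frac{\pi_j(1-\pi_{\mathcal D})t+(1-\pi_j)\pi_{\mathcal D}(1-t)}{\theta(1-\pi_{\mathcal D})t+(1-\theta)\pi_{\mathcal D}(1-t)},$$

and that $\alpha=\min\{\theta(1-\pi_{\mathcal D}),(1-\theta)\pi_{\mathcal D}\}$. This risk has the form (2) with

$$a=\sum_j\rho_j\,\ell(\boldsymbol T(\cdot),j),\qquad b=\sum_j\rho_j(\pi_j-\theta)\,\ell(\boldsymbol T(\cdot),j).\tag{6}$$

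**Corollary 6 (Surrogate risk).** *Suppose that $0\le\ell\le M_\ell$ and that $\ell$ is $\mathcal L_\ell$-Lipschitz in its first argument. Run Algorithm 1 on (6). With exact priors and $\beta=1$, with probability at least $1-\delta$,*

$$R_{\rm surr}(\hat f)-\inf_{f\in\mathcal F}R_{\rm surr}(f)\le\frac{C\mathcal L_\ell}{\alpha}\,\frac{\mathfrak W(\mathcal F)}{\sqrt n}+CM_\ell\sqrt{\frac Ln}.$$

*The same bound holds with inaccurate nominal priors and $\beta=0$, provided that (4) holds and $N\Delta^2\ge m$.*

Removing $m$ in the first statement is elementary, since it only needs scalar contraction. The substance is in the second statement. For the cross-entropy and squared losses, the functions (6) and the numbers $\theta,\sigma$ depend only on the unordered list of pairs $(n_j,\pi_j)$. The learner therefore need not know which prior belongs to which set.

Under an anchor condition, even $\theta$ and $\sigma$ are unnecessary. Let $\mathcal G$ now be any class of $[0,1]$-valued functions with $\mathfrak W(\mathcal G)^2\le d$ that contains $\ell_\pm(f)$ for all $f\in\mathcal F$. Run steps 1–3 with $\beta=1$. Following the ratio estimator of Blanchard et al. (2010) and Scott (2015), put

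$$t_\pm=\inf_{g:\ \mp\phi(g)>\tau}\frac{\hat P^2g+\tau/\sqrt n}{\mp\phi(g)-\tau},\qquad \hat P_\pm=\hat P^2\pm t_\pm\phi,$$

with $t_\pm=0$ if no $g$ qualifies. Let $\tilde f$ minimize $\hat P_+\ell_+(f)+\hat P_-\ell_-(f)$ over $\mathcal F$.

**Theorem 7 (General risks without true prior values).** *Suppose that (4) holds, and that there are unknown $g_\pm\in\mathcal G$ with $P_\mp g_\pm=0$ and $P_\pm g_\pm\ge\gamma>0$. With probability at least $1-\delta$,*

$$R(\tilde f)-\inf_{f\in\mathcal F}R(f)\le\frac C\gamma\sqrt{\frac{\bar d}{N_{\rm eff}}}.$$

## 4. Optimality and Consequences

In this section $R$ is the balanced error and $\beta=1$. We let $d$ be the VC dimension of the sets $\{f>\frac12\}$, which changes the upper bounds only by a constant factor.

### 4.1 Comparison with Arbitrary Learners

**Theorem 8 (Lower bound).** *Let $d\ge4$, let $m$ be a multiple of four, and let all sets have size $k\ge3$. Fix $\sigma,\Delta\in(0,\frac14]$, $r\in(0,1]$ and $\delta\le\frac1{16}$. There are nominal priors with the following property.*

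*For every learner, possibly randomized and with output outside $\mathcal F$, there is an instance with $\theta=\frac12$ and these values of $\sigma,r,\Delta$ on which, with probability greater than $\delta$,*

$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\ge c\min\Big\{\Delta,\sqrt{\bar d/N_{\rm eff}}\Big\}.$$

*If $r^2N\Delta^2\le L/1024$, the right side can be replaced by $\Delta/2$. The learner may know $\theta,\sigma,r,\Delta$, and $\mathcal F$ contains a Bayes classifier of the instance.*

So $N_{\rm eff}$ is the correct effective sample size, and (4) is necessary up to its constant.

**Corollary 9 (Minimax rate).** *Fix $d,m,k,\sigma,r,\delta$ as in Theorem 8. The smallest estimation error that a learner can guarantee with probability $1-\delta$ on all instances with these parameters is, up to universal constants,*

$$\min\Bigg\{1,\ \sqrt{\frac{\bar d+L/r^2+\min\{\bar d/r^2,\sqrt{m\bar d}\}}{n\sigma^2}}\Bigg\}.$$

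### 4.2 On the Number and Size of the Sets

At fixed $n$ and $\sigma$, the minimax error grows at most like $m^{1/4}$. It does not grow with $m$ at all when $r$ is bounded away from zero.

Under (4), the rate for exact priors is recovered as soon as $k\sigma^2\Delta^2\ge1$. If $\sigma$ and $\Delta$ are constants, even sets of size three give the supervised rate $\sqrt{\bar d/n}$. This is so although no individual prior can be estimated consistently from three samples.

### 4.3 On the Accuracy of the Priors

If $m\le d$ and $r^2\ge L/\bar d$, then (5) gives the rate $\sqrt{\bar d/N}$ of exact priors. At $r^2=L/\bar d$, the fixed-weight bound is larger by a factor $\sqrt{\bar d/L}$.

Suppose that we know only $\pi_1>\pi_2$, as in Wu et al. (2023). Taking $\pi'=(1/n_1,-1/n_2,0,\dots,0)$ gives

$$r^2N=\frac{(\pi_1-\pi_2)^2}{1/n_1+1/n_2}.$$

These two sets therefore need only $O(L/((\pi_1-\pi_2)^2\Delta^2))$ samples to satisfy (4), however complex the model is.

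## 5. Conclusions

We extended the estimation error bound for U$^m$ classification from exact priors to positively correlated ones, and from the surrogate risk to general bounded risks. For the balanced error and equal set sizes, we determined the optimal rate.

The guarantees concern a new learner rather than U$^m$-SSC itself. Like (1), they assume that the empirical optimization problems are solved globally. We have not run experiments, and optimality for other risks or very unequal set sizes remains open.

# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 1

Since $n_j\ge3$, we have $n_j/k_j\le5$. The vector $v'_j=v_j\sqrt{n_j/k_j}$ therefore satisfies $\|v'\|_2\le\sqrt5\|v\|_2$. Moreover,

$$\langle v,Z^t(g)\rangle=\sum_j\frac{v'_j}{\sqrt{k_j}}\sum_{i\in\text{part }t}\big(g(x^j_i)-P_jg\big).$$

Symmetrization gives

$$\mathbb E\sup_g\langle v,Z^t(g)\rangle\le2\sqrt{5d}\,\|v\|_2.\tag{7}$$

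Changing one sample of set $j$ changes the supremum by at most $2|v_j|\sqrt{n_j}/k_j$. The squares of these bounds sum to at most $20\|v\|_2^2$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{10x}\,\|v\|_2$ with probability at most $e^{-x}$. Applying this to $v$ and $-v$ proves the first claim. The second follows from $2\sqrt{5d}+\sqrt{10L}\le\sqrt{30\bar d}$. ∎

### A.2 Proof of Lemma 2

We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). It provides sets $V_s\subset V$, $s\ge0$, with $|V_s|\le2^{2^s}$ and

$$\sup_{v\in V}\sum_{s\ge0}2^{s/2}\,{\rm dist}(v,V_s)\le C\,{\rm gw}(V).$$

Let $s_0$ be the least integer with $2^{s_0}\ge\bar d$. Put $A_{s_0}=V_{s_0}$, and for $s>s_0$ let $A_s=\{v-v':v\in V_s,\ v'\in V_{s-1}\}$. Then $|A_s|\le4^{2^s}$.

Apply Lemma 1 with $x=4\cdot2^s$ to every element of $A_s$. The total failure probability is at most

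$$\sum_{s\ge s_0}2(4e^{-4})^{2^s}\le e^{-2^{s_0}}\le e^{-L}.$$

Outside this event, $\|z\|_{(t)}\le11\cdot2^{s/2}\|z\|_2$ for all $s\ge s_0$ and $z\in A_s$, because $2^s\ge d$.

For $v\in V$, let $v_s$ be a nearest point in $V_s$. Then $v_s\to v$. Since $\|\cdot\|_{(t)}$ is a finite, hence continuous, seminorm on $\mathbb R^m$,

$$\|v\|_{(t)}\le11\cdot2^{s_0/2}\|v_{s_0}\|_2+11\sum_{s>s_0}2^{s/2}\|v_s-v_{s-1}\|_2\le C\big(\sqrt{\bar d}\,{\rm rad}(V)+{\rm gw}(V)\big).\qquad∎$$

### A.3 Proof of Theorem 3

By (3),

$$K(g,g')-\lambda(g)\lambda(g')=\lambda(g)\langle u,Z^2(g')\rangle+\lambda(g')\langle u,Z^1(g)\rangle+\langle\Pi Z^1(g),Z^2(g')\rangle.$$

By Lemma 1, the first two terms total at most $12\Lambda\sqrt{\bar d}$ in absolute value, except with probability $4e^{-L}$. For the third term, we regard $V=\{\Pi Z^1(g):g\in\mathcal G\}$ as a set of weight vectors.

*Radius.* The unit ball has Gaussian width at most $\sqrt m$. Applying Lemma 2 to it gives, except with probability $e^{-L}$,

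$${\rm rad}(V)\le\sup_{\|v\|_2\le1}\|v\|_{(1)}\le C(\sqrt{\bar d}+\sqrt m).$$

*Width.* We have ${\rm gw}(V)=\mathbb E_\nu\sup_g\langle\Pi\nu,Z^1(g)\rangle$. Applying (7) conditionally on $\nu$ yields $\mathbb E\,{\rm gw}(V)\le2\sqrt{5dm}$. Since $\mathbb E|(\Pi\nu)_j|\le1$, changing one sample of set $j$ changes ${\rm gw}(V)$ by at most $2\sqrt{n_j}/k_j$. The squares of these bounds sum to at most $20m$. By McDiarmid's inequality, except with probability $e^{-L}$,

$${\rm gw}(V)\le2\sqrt{5dm}+\sqrt{10mL}\le6\sqrt{m\bar d}.$$

*Conclusion.* The set $V$ is independent of $Z^2$. Conditionally on $V$, Lemma 2 bounds the third term uniformly by $C(\bar d+\sqrt{m\bar d})$, except with probability $e^{-L}$. Adding the bounds and the failure probabilities completes the proof. ∎

### A.4 Proof of Lemma 4

We work on the event of Theorem 3, intersected with the events

$$\|h\|_{(2)}\le6\sqrt{\bar d},\qquad|\langle h,Z^3(g_0)\rangle|\le\sqrt{10L}.$$

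Each of these fails with probability at most $2e^{-L}$ by Lemma 1. For the second, we condition on parts 1 and 2 and use that a single function has $\mathfrak W=0$.

Put $S_0=\sqrt{\Lambda^2+m+\bar d}$, $B=c_1\sqrt{\bar d}\,S_0$ and $\lambda_0=\lambda(g_0)$. Theorem 3 and the choice of $g_0$ give

$$|\hat\Lambda^2-\Lambda^2|\le B,\qquad|\hat\Lambda^2-\lambda_0^2|\le B.$$

Hence $|S-S_0|\le B/S_0=c_1\sqrt{\bar d}\le c_1\min\{S,S_0\}$. So $S$ and $S_0$ agree up to a factor $1+c_1$, and $B/S\le C\sqrt{\bar d}$. Since $\phi(g)=\beta\langle h,Y^2(g)\rangle+\varsigma K(g_0,g)/S$, it follows that

$$\sup_g\big|\phi(g)-(\beta r+\varsigma\lambda_0/S)\lambda(g)\big|\le C\sqrt{\bar d}.\tag{8}$$

*Case A: $\Lambda^2\ge4B$.* Here $\lambda_0^2\ge\Lambda^2/2$ and $\hat\Lambda^2\ge3\Lambda^2/4$. Therefore

$$\Lambda\,\big||\lambda_0|-\hat\Lambda\big|\le\Lambda B/|\lambda_0|\le\sqrt2\,B.$$

Under (4) we also have $r|\lambda_0|>\sqrt{10L}$. As $\langle h,Y^3(g_0)\rangle=r\lambda_0+\langle h,Z^3(g_0)\rangle$, this forces $\varsigma\lambda_0=|\lambda_0|$.

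*Case B: $\Lambda^2<4B$.* Here $|\lambda_0|\le\Lambda<2\sqrt B$ and $\hat\Lambda\le\sqrt{5B}$, so $\Lambda(|\lambda_0|+\hat\Lambda)\le9B$.

In both cases $\Lambda\big||\lambda_0|-\hat\Lambda\big|\le9B$, and under (4) also $\Lambda|\varsigma\lambda_0-\hat\Lambda|\le9B$. Together with (8) and $B/S\le C\sqrt{\bar d}$, these give claims 1 and 2 for a large enough $C_0$.

For claim 3, if $\Lambda<\sqrt{\bar d}$, then $\sqrt{N_{\rm eff}}\Delta\le\Lambda\le\tau$. Otherwise $S_0\le\sqrt3\max\{\Lambda,\sqrt m\}$, and so

$$\sqrt{N_{\rm eff}}\,\Delta\le\Lambda\big(\beta r+\min\{1,\Lambda/\sqrt m\}\big)\le\beta r\Lambda+\sqrt3\,\Lambda^2/S_0.$$

In Case A, $\Lambda/S_0\le C\hat\Lambda/S$. In Case B, $\Lambda^2/S_0<4c_1\sqrt{\bar d}$. Either way, the right side is at most $C_1(\kappa\Lambda+\tau)$. ∎

### A.5 Proof of Theorem 5

We work on the event of Lemma 4 and write $e=\sqrt N\sup_g|\hat Dg-Dg|$.

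- If $\sup|\phi|>2\tau$, claim 1 gives $\kappa\Lambda>\tau$ and then $\sup|\phi|/\kappa\le2\Lambda$. Thus $e\le3\Lambda$. Under (4), claim 2 also gives $e\le\tau/\kappa$.
- If $\sup|\phi|\le2\tau$, then $e=\Lambda$. Under (4), claim 2 gives $\kappa\Lambda\le3\tau$.

So $e\le3\Lambda$ always. Under (4), with the convention $\tau/0=\infty$, claim 3 gives

$$e\le3\min\{\Lambda,\tau/\kappa\}\le\frac{6\Lambda\tau}{\kappa\Lambda+\tau}\le6C_1\tau\sqrt{N/N_{\rm eff}}.$$

Hence $\sup_g|\hat Dg-Dg|\le C\mathcal E$.

Next, $(\hat P^2-\bar P)g=n^{-1/2}\langle(\sqrt{\rho_j})_j,Z^2(g)\rangle$. Lemma 1 for the class $a\circ\mathcal F/M_a$ gives

$$\sup_f|(\hat P^2-\bar P)a(f)|\le6M_a\sqrt{\bar d/n},$$

except with probability $2e^{-L}$. The total failure probability is $13e^{-L}=\delta$. The estimation error of an empirical minimizer is at most twice the uniform deviation of its objective from $R$, so (2) yields the bound.

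For a symmetric risk, $(\hat P^2-\bar P)a(f)=0$. Also $\hat D$ is a nonnegative multiple of $\phi$, so every minimizer of $\phi(g_f)$ minimizes $\hat Dg_f$. The same argument then applies without the first term.

It remains to prove (5). If (4) fails, then $\mathcal E^2=\Delta^2\le20L/(r^2N)$. If (4) holds, then

$$\mathcal E^2\le\frac{\bar d}N+\min\Big\{\Delta^2,\ \frac{\bar d}{\beta r^2N},\ \frac{m\bar d}{N^2\Delta^2}\Big\}.$$

The smaller of the first and third entries is at most their geometric mean $\sqrt{m\bar d}/N$. ∎

### A.6 Proof of Corollary 6

Put $p=\theta(1-\pi_{\mathcal D})$ and $p'=(1-\theta)\pi_{\mathcal D}$. Then

$$\boldsymbol T(t)=\varphi(t)\boldsymbol T(1)+(1-\varphi(t))\boldsymbol T(0),\qquad\varphi(t)=\frac{pt}{pt+p'(1-t)}.$$

We have $0\le\varphi'\le pp'/\alpha^2\le1/\alpha$. The probability vectors $\boldsymbol T(0)$ and $\boldsymbol T(1)$ are at distance at most $\sqrt2$. So each $\ell(\boldsymbol T(\cdot),j)$ is $\sqrt2\mathcal L_\ell/\alpha$-Lipschitz.

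Since $\sum_j\rho_j|\pi_j-\theta|\le\sigma$, contraction allows the choices

$$M_a=M_\ell,\qquad M_b=\sigma M_\ell,\qquad\sqrt d=\frac{\sqrt2\,\mathcal L_\ell\,\mathfrak W(\mathcal F)}{\alpha M_\ell}.$$

In both situations $\mathcal E\le C\sqrt{\bar d/N}$. This follows from (5) with $r=1$ in the first, and from $N_{\rm eff}=N$ in the second. As $N=n\sigma^2$, Theorem 5 bounds the error by $CM_\ell\sqrt{\bar d/n}$, which gives the claim. ∎

### A.7 Proof of Theorem 7

By Lemmas 1 and 4, with probability at least $1-\delta$ the conclusions of Lemma 4 hold and $\sup_g|(\hat P^2-\bar P)g|\le\tau/\sqrt n$.

Put $\zeta=2C_1\tau/\sqrt{N_{\rm eff}}$. If $\zeta>\gamma/4$, the bound is trivial because $0\le R\le2$. Otherwise $\zeta\le\gamma\le\Delta$, and claim 3 shows that $\tilde\kappa=\kappa\sqrt N$ is at least $\sqrt{N_{\rm eff}}/(2C_1)$. Thus $\tau/\tilde\kappa\le\zeta$. Also $\tau/\sqrt n\le\zeta$, and claim 2 reads $\sup_g|\phi(g)-\tilde\kappa Dg|\le\tau$.

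For every $g\in\mathcal G$ we have $\bar Pg-\theta Dg=P_-g\ge0$. Hence

$$\hat P^2g+\tau/\sqrt n\ge\theta Dg\ge\theta(\phi(g)-\tau)/\tilde\kappa,$$

so every ratio in the definition of $t_-$ is at least $\theta/\tilde\kappa$.

For the anchor $g_+$ we have $\bar Pg_+=\theta Dg_+$ and $Dg_+\ge\gamma$. Thus $\phi(g_+)-\tau\ge\tilde\kappa(Dg_+-2\zeta)>0$, so $g_+$ qualifies. It follows that

$$\theta\le\tilde\kappa t_-\le\frac{\theta Dg_++2\zeta}{Dg_+-2\zeta}\le\theta+\frac{8\zeta}\gamma\le3.$$

Since $|Dg|\le1$, every $g\in\mathcal G$ satisfies

$$|\hat P_-g-P_-g|\le\zeta+\tilde\kappa t_-\,|\phi(g)/\tilde\kappa-Dg|+|\tilde\kappa t_--\theta|\le12\zeta/\gamma.$$

Exchanging the two classes gives the same bound for $\hat P_+$. The estimation error is therefore at most $48\zeta/\gamma$. ∎

### A.8 Proof of Theorem 8

**Priors.** Divide the sets into blocks of four. Within each block let $s=(1,1,-1,-1)$ and $s'=(1,-1,1,-1)$, and put

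$$\pi'_j=\tfrac12+\sigma s_j,\qquad\pi_j=\tfrac12+\sigma\big(rs_j+\xi\sqrt{1-r^2}\,s'_j\big),$$

where each block has its own sign $\xi$. For every choice of signs, the true priors have mean $\frac12$, variance $\sigma^2$ and correlation $r$ with $\pi'$. Also $|\pi_j-\frac12|\le\sqrt2\sigma<\frac12$.

**Distributions.** Let $q=\lfloor d/2\rfloor-1\ge d/5$, and take shattered points $z_l^\pm$ for $l=0,\dots,q$. Let $\bar P$ give mass $\frac14$ to each of $z_0^\pm$ and mass $\frac1{4q}$ to each other point. For $0<\epsilon\le\Delta$ and $\omega\in\{\pm1\}^q$, define

$$\psi_\omega(z_0^\pm)=\pm(4\Delta-\epsilon),\qquad\psi_\omega(z_l^\pm)=\pm\epsilon\omega_l,\qquad P_\pm=(1\pm\psi_\omega/2)\bar P.$$

Then $|\psi_\omega|\le4\Delta\le1$ and $D=\psi_\omega\bar P$. The separation is exactly $\Delta$, and $\mathcal F$ contains a Bayes classifier. A classifier that disagrees with it on a fraction $\Phi$ of $z_1^+,\dots,z_q^+$ has excess risk at least $\epsilon\Phi/8$.

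Below, $\|\cdot\|$ is the norm of $L^2(\bar P)$. The density of $P_j$ with respect to $\bar P$ is $1+(\pi_j-\frac12)\psi_\omega$, which lies in $[\frac12,\frac32]$. For densities $p,p'$ in this range, bounding the KL divergence by the $\chi^2$ divergence gives

$${\rm KL}(p\,\|\,p')\le2\|p-p'\|^2.\tag{9}$$

**Information bound.** Let $Q_\omega$ be the law of all the data when the block signs are independent and uniform. Write $\psi=\psi_\omega$ and $\psi'=\psi_{\omega'}$. We claim that, for a universal constant $C_2$,

$${\rm KL}(Q_\omega\|Q_{\omega'})\le C_2N_{\rm eff}\|\psi-\psi'\|^2.\tag{10}$$

Revealing the signs and using (9) gives the bound $2N\|\psi-\psi'\|^2$. Since $N\Delta^2/m=k\sigma^2\Delta^2$, it remains to prove the bound $CN(r^2+k\sigma^2\Delta^2)\|\psi-\psi'\|^2$ when $k\sigma^2\Delta^2\le1$.

Consider one block, with samples $x_1,\dots,x_{4k}$. Given $\xi$, they are independent, and $x_i$ has density $1+(\mu_i+\xi\mu'_i)\psi$. Here $|\mu_i|=r\sigma$ and $\mu_i^2+\mu_i'^2=\sigma^2$. For a function $\chi$ on the support, define

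$$F_i(y)=\ln\frac{1+(\mu_i+\mu'_i)y}{1+(\mu_i-\mu'_i)y},\qquad U_i[\chi]=\sum_{i'<i}F_{i'}(\chi(x_{i'})).$$

Under $Q_\omega$, the posterior mean of $\xi$ given $x_1,\dots,x_{i-1}$ is $\hat\xi_i=\tanh(U_i[\psi]/2)$. The conditional density of $x_i$ is then $1+(\mu_i+\mu'_i\hat\xi_i)\psi$. Define $\hat\xi'_i$ in the same way from $\psi'$.

For $|y|\le1$, the inequality $|\ln(1+z)-z|\le z^2$ on $|z|\le\frac12$ gives

$$|F_i(y)-2\mu'_iy|\le2\sigma^2y^2,\qquad|F_i(y)|\le3\sigma|y|.$$

Suppose that $\bar P\chi=0$ and $\chi(x)\in\{0,\pm\psi(x)\}$ for all $x$, so that $|\bar P(\psi\chi)|\le\|\chi\|^2$. Under $Q_\omega$ and given $\xi$, each $F_i(\chi(x_i))$ then has second moment at most $14\sigma^2\|\chi\|^2$. Its mean is at most $(2\sqrt2+3)\sigma^2\|\chi\|^2\le6\sigma^2\|\chi\|^2$ in absolute value. By conditional independence and $k\sigma^2\|\chi\|^2\le16$,

$$\mathbb E\,U_i[\chi]^2\le56k\sigma^2\|\chi\|^2+\big(24k\sigma^2\|\chi\|^2\big)^2\le Ck\sigma^2\|\chi\|^2.$$

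We apply this to $\psi$ and to $\pm\chi$ with $\chi=(\psi-\psi')/2$. Note that $U_i[\psi]-U_i[\psi']=U_i[\chi]-U_i[-\chi]$. Since $\tanh$ is 1-Lipschitz,

$$\mathbb E\hat\xi_i^2\le Ck\sigma^2\Delta^2,\qquad\mathbb E(\hat\xi_i-\hat\xi'_i)^2\le Ck\sigma^2\|\psi-\psi'\|^2.$$

By the chain rule and (9), the divergence for the block is at most

$$2\sum_{i=1}^{4k}\mathbb E\big\|(\mu_i+\mu'_i\hat\xi_i)(\psi-\psi')+\mu'_i(\hat\xi_i-\hat\xi'_i)\psi'\big\|^2\le Ck\sigma^2(r^2+k\sigma^2\Delta^2)\|\psi-\psi'\|^2.$$

Summing over the $m/4$ independent blocks proves (10).

**Testing.** If $\omega$ and $\omega'$ differ in $H$ coordinates, then $\|\psi-\psi'\|^2=2\epsilon^2H/q$. We use Pinsker's inequality ${\rm TV}\le\sqrt{{\rm KL}/2}$. We also use the Bretagnolle–Huber inequality $Q(A)+Q'(A^c)\ge\frac12e^{-{\rm KL}(Q\|Q')}$ (Tsybakov, 2009, Chapter 2). Note that $\ln\frac1{8\delta}\ge L/8$ for $\delta\le\frac1{16}$.

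*Dependence on $d$.* Take $\epsilon^2=\min\{\Delta^2,q/(4C_2N_{\rm eff})\}$. For $H=1$ the total variation distance is at most $\frac12$. So for uniform $\omega$, each $z_l^+$ is misclassified with probability at least $\frac14$. Thus $\mathbb E\Phi\ge\frac14$, and $\Pr(\Phi\ge\frac18)\ge\frac17>\delta$. On this event the excess risk is at least $\epsilon/64$.

*Dependence on $\delta$.* Take $\omega'=-\omega$ and $\epsilon^2=\min\{\Delta^2,L/(16C_2N_{\rm eff})\}$. The divergence is at most $L/8$, and the two values of $\Phi$ for any classifier sum to one. By the Bretagnolle–Huber inequality, $\Pr(\Phi\ge\frac12)\ge2\delta$ under one of the two hypotheses. On this event the excess risk is at least $\epsilon/16$.

These probabilities are averages over instances, so in each case some fixed $\omega$ and fixed block signs do at least as badly. The larger of the two bounds proves the first assertion.

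*Orientation.* Compare the instance with $\psi$ and all signs $+1$ to the instance with $-\psi$ and all signs $-1$. The two densities of each sample differ by $\pm2r\sigma\psi$. By (9), the divergence is at most $128r^2N\Delta^2$, which is at most $L/8$ under the stated condition. The two excess risks of any classifier sum to $\Delta$. By the Bretagnolle–Huber inequality, on one of the instances the excess risk is at least $\Delta/2$ with probability at least $2\delta$. ∎

### A.9 Proof of Corollary 9

The upper bound follows from Theorem 5, (5) and $R\le1$.

For the lower bound, apply Theorem 8 with $\Delta^2=\min\{\frac1{16},X/N\}$ for three values of $X$. For $X=\bar d$ and for $X=\min\{\bar d/r^2,\sqrt{m\bar d}\}$,

$$N_{\rm eff}\Delta^2\le X\min\{1,r^2+X/m\}\le2\bar d,$$

so the first assertion gives error at least $c\Delta$. For $X=L/(1024r^2)$, the second assertion gives error at least $\Delta/2$. The largest of the three bounds has the stated order. ∎
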